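# Scale-Invariant Preference Learning from the Best Simultaneous Rescaling of Inputs and Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for a maximum margin preference learner depends on how the preference inputs and the features are scaled. We ask whether a learner that is invariant to both scalings can exploit the largest normalised margin $\gamma$ achieved by any simultaneous rescaling. This margin can be exponentially larger than the best margin for either kind of rescaling alone. We give two invariant randomised learners for independent, noise-free inputs with $n$ features, whose non-zero entries have magnitude between $2^{-b}$ and $2^b$. For any fixed $\delta>0$ and fixed accuracy, the first uses a number of inputs polynomial in $L=\gamma^{-1}\log(nb)$, and time $(nb)^{O(L^\delta)}$. The second assumes in addition that at most $k$ features carry weight. It uses $O(\log n)$ inputs, which is optimal in $n$, and expected time polynomial in $n$ and $b$ with an absolute exponent; $k$ and $\gamma$ affect only the (very large) constant factors. The learnt relations compare every pair of alternatives, but need not be transitive.

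## 1 Introduction

Maximum margin preference learning [Joachims, 2002] fits a linear utility function to statements that one alternative is better than another. Its main attraction is that the number of statements required depends on the margin rather than on the number of features. However, the margin depends on two arbitrary choices: the unit of each feature, and the length of each preference input.

Wilson and Montazery [2016] and Montazery and Wilson [2017; 2021] remove this arbitrariness by accepting only those conclusions that hold for every scaling. This has a cost in decisiveness. In their 2017 experiments, the relation that is invariant to both scalings decided 16% of the test pairs on average. One would like to keep both invariances, decide every pair, and still need few inputs whenever *some* scaling has a large margin $\gamma$.

Two simple methods are available. Linear programming ignores the margin, and its guarantee requires a number of inputs linear in the number $n$ of features. Alternatively, Maurey's sampling argument [Pisier, 1981] shows that $O(1/\gamma^2)$ features suffice for a weak prediction, but searching for them takes time $n^{O(1/\gamma^2)}$.

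We prove two results, for independent, noise-free inputs of bounded numerical range. Suppressing the range and the accuracy, they are as follows.

- For every fixed $\delta>0$, a number of inputs polynomial in $\gamma^{-1}\log n$ suffices, in time $n^{O((\gamma^{-1}\log n)^\delta)}$ (Theorem 12).
- If at most $k$ features carry weight, then $O(\log n)$ inputs suffice, in expected time $O(n^c)$ for an absolute constant $c$. The implied constants depend on $k$ and $\gamma$ (Theorem 13).

For rescaling of features alone there are efficient invariant online learners [Ross et al., 2013; Kotłowski, 2017; Kempka et al., 2019] and convex radius-margin formulations [Do and Kalousis, 2013]. Simultaneous rescaling is much more expressive: it gives large margins to lexicographic models [Kohli and Jedidi, 2007] and to decision lists. Learning a decision list of length $k$ from few examples is a problem of Blum [1990]. Klivans and Servedio [2006] use $2^{\tilde O(k^{1/3})}\log n$ examples and time $n^{\tilde O(k^{1/3})}$; see also [Servedio et al., 2012]. Theorem 12 covers that Boolean case, but our concern is with real features. Here no fixed priority order need exist, contributions can cancel, and all $n$ features may be relevant. We know of no earlier improvement on the two simple methods in this setting.

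Our learners never find the good scaling. They estimate the appropriate scale of the inputs on a small part of the sample, which is enough for a weak prediction. The proofs borrow multiplicative updates [Littlestone, 1988], boosting [Freund and Schapire, 1997], random thresholds in the style of Clarkson and Shor [1989], and region growing in the style of Seymour [1995]. The comparison of the probability of a lucky guess with the resulting reduction in candidates comes from locality-sensitive hashing [Indyk and Motwani, 1998].

Section 2 defines the problem, and Section 3 reduces weak prediction to finding what we call a sharp threshold. Sections 4 and 5 give two ways of finding one. Section 6 derives the theorems, and Section 7 concludes.

## 2 The Joint Margin

A *preference input* is a non-zero vector $\lambda\in\mathbb R^n$, $n\ge2$, equal to the preferred alternative minus the other one. We write $\odot$ for pointwise multiplication, $\|\cdot\|$ for the Euclidean norm, and $\mathbb R_+$ for the strictly positive reals.

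**Definition 1.** A set $\Lambda$ of inputs has *joint margin* $\gamma\in(0,1]$ if there exist $\tau\in\mathbb R^n_+$ and a unit vector $u$ with
$$u\cdot(\lambda\odot\tau)\ \ge\ \gamma\,\|\lambda\odot\tau\|\qquad\text{for all }\lambda\in\Lambda .$$
It has this margin *on $k$ features* if $u$ has at most $k$ non-zero components. It has *range* $b\ge1$ if some rescaling of inputs and features puts the magnitudes of all non-zero entries in $[2^{-b},2^b]$.

The normalised margin of a finite set is its maximum margin divided by the length of its longest input. Given $\tau$, this is maximised by scaling every input to unit length. Thus joint margin $\gamma$ means that some simultaneous rescaling has normalised margin at least $\gamma$.

**Example 1.** Let $\Lambda$ consist of the vectors in $\{-1,0,1\}^n$ whose first non-zero entry is $1$ and lies among the first $k\ge 2$. These are lexicographic preferences. For $f\le k$ take $\tau(f)=3^{-f}$ and $u(f)=1/\sqrt k$, and make the other $\tau(f)$ very small. This gives joint margin $1/(3\sqrt k)$. On the other hand, every consistent weight vector $w$ has $w(f)>w(f+1)+\dots+w(k)$, so $w(1)>2^{k-2}w(k)$. The first and $k$th unit vectors are inputs, so rescaling only the features, or only the inputs, leaves a normalised margin of at most $2^{2-k}$.

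A learner is given $\gamma$, $b$, an accuracy $\varepsilon\le1/2$ and, where relevant, $k$. It receives $m$ independent inputs from an unknown distribution on a set with these parameters. It returns an odd function $F$, and prefers $z$ to $z'$ when $F(z-z')\ge0$. Its *error* is the probability that $F(\lambda)\le0$ for a new input $\lambda$, so ties count as errors. It *succeeds* if the error is at most $\varepsilon$ with probability at least $0.9$. Time counts arithmetic operations, comparisons and random draws.

**Definition 2.** A learner is *invariant* if, for fixed random choices, its predictions are unchanged by rescaling individual inputs, by rescaling the test pair, and by rescaling features across all vectors.

Some dependence on $n$ is unavoidable. Take $\lfloor\log_2n\rfloor$ vectors in $\{-1,1\}^n$ on which the features realise all sign patterns. However the user orients them, one feature agrees with every preference, giving joint margin $1/2$ on one feature. For random orientations, a learner that has seen at most half of the vectors has expected error at least $1/4$ under the uniform distribution. Hence $\Omega(\log n)$ inputs are necessary when $\varepsilon\le0.1$.

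## 3 From Margins to Thresholds

### 3.1 Normal Form and Items

Join each sampled input to the features on which it is non-zero. Choose a spanning forest of this bipartite graph by a rule that depends only on the graph. Rescale inputs and features so that the entries on the forest have magnitude $1$.

The magnitude of any other non-zero entry is then an alternating product of the original magnitudes around a cycle with at most $2n$ edges. So this *normal form* does not depend on the original scaling, and its non-zero entries have magnitudes in $[2^{-2nb},2^{2nb}]$. From now on, $x$ ranges over the $m$ inputs in normal form.

An *item* $i$ consists of a feature $f$, a sign $\pm$ and a multiplier $c_i>0$. Its *value* is $v_i(x)=c_i|x(f)|$ and its *vote* is $y_i(x)=\pm\operatorname{sign}x(f)$. Put $\kappa=\gamma/4$.

**Lemma 1.** *In time polynomial in $N$ and $m$ one can construct a set $I$ of $N=O(n^3b\log(2/\gamma))$ items, no two of which have the same positive value at any input, with the following property. There is a probability distribution $p$ on $I$ such that, for every $x$,*
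$$\sum_i p_i\,y_i(x)v_i(x)\ \ge\ \kappa\,\nu(x)>0,\qquad\text{where }\ \nu(x)^2=\sum_ip_iv_i(x)^2. \tag{1}$$
*If the margin is on $k$ features, then $p$ has at most $k$ non-zero components, each at least $\kappa^2/(9k)$.*

**Proof:** Take $\tau$ and $u$ from Definition 1, with $k=n$ if no $k$ is given. Let $W=8\sqrt n\,2^{4nb}/\gamma$. Sort the features by $\tau$, and cut the list into blocks wherever two consecutive values have ratio above $W$. Reduce these ratios to $W$, keeping the others, and normalise to obtain $\tau'\in[1,W^n]^n$.

Fix $x$. Let $z$ and $z'$ be the parts of $x\odot\tau$ and $x\odot\tau'$ in the highest block on which $x$ is non-zero. They are positive multiples of each other, and the remaining parts have norms at most $\gamma\|z\|/8$ and $\gamma\|z'\|/8$. Thus $u\cdot z\ge\frac78\gamma\|z\|$, and
$$u\cdot(x\odot\tau')\ge\tfrac34\gamma\|z'\|\ge\tfrac23\gamma\|x\odot\tau'\|.$$
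Now set to zero the components of $u$ of magnitude below $\gamma/(6\sqrt k)$. The inequality between the outer terms survives with $\gamma/2$ in place of $2\gamma/3$.

For each feature, each sign and each integer $0\le e\le\lceil\log_2(6\sqrt nW^n/\gamma)\rceil$, create an item with multiplier in $[2^e,2^{e+1})$. Choose the multipliers in turn, avoiding the at most $mN$ values that would cause a tie.

For each $f$ with $u(f)\neq0$, put $c=\tau'(f)/|u(f)|$, and select an item $i$ for $f$ with the sign of $u(f)$ and $c\le c_i\le4c$. Give it probability $u(f)^2c/(c_iZ)$, where $Z\le1$ is the normalising constant. The sum in (1) is then $u\cdot(x\odot\tau')/Z$, while $\nu(x)^2\le4\|x\odot\tau'\|^2/Z$. This proves (1). Each selected item has probability at least $u(f)^2/4\ge\kappa^2/(9k)$. □

The algorithms know the items, but not $p$ or $\nu$. The factor $1/\nu(x)$ plays the role of the unknown good scaling of input $x$.

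### 3.2 Sharp Thresholds

Fix a probability distribution $D$ on the sampled inputs. A *threshold* $\theta$ is given by a set $J$ of items and a Boolean formula in comparisons of the forms $v_i>v_{i'}$ and $v_i>0$. Where the formula holds, $\theta(x)=\max_{i\in J}v_i(x)$, with $\max\emptyset=0$; elsewhere $\theta(x)=\infty$. The *size* of $\theta$ is $|J|$ plus the number of comparisons. Define
$$A_i(\theta)=\{x:v_i(x)>\theta(x)\},\qquad \Gamma(\theta)=\{x:\nu(x)>2\theta(x)/\kappa\},\qquad \sigma(\theta)=\mathbb E_D\min(1,\nu/\theta),$$
with $\nu/0=\infty$. We write $\theta|_H$ for the function equal to $\theta$ on $H$ and to $\infty$ elsewhere. If $\theta$ has size $Q$ and $H$ is given by a formula in $l$ sets $A_i(\theta)$, then $\theta|_H$ is a threshold of size at most $(l+1)(Q+1)$.

**Lemma 2.** *(i) $\sum_ip_iD(v_i\ge\theta)\le\sigma(\theta)$. (ii) If $x\in\Gamma(\theta)$, then $p\{i:x\in A_i(\theta)\}\ge\kappa^2/4$.*

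**Proof:** Part (i) is Markov's inequality at each $x$, since $\sum_i p_iv_i\le\nu$. For (ii), (1) and the Cauchy–Schwarz inequality give $\kappa\nu\le\theta+\nu\sqrt{p\{i:v_i>\theta\}}$, and $\theta<\kappa\nu/2$. □

**Definition 3.** A threshold $\theta$ is *$\xi$-sharp* if $\sigma(\theta)\ge\xi$ and $D(\Gamma(\theta))\le\kappa^3\sigma(\theta)/32$. A *rule* for $\theta$ is a function $x\mapsto y_i(x)\,\mathbf 1[v_i(x)>c\,\theta(x)]$, with $i\in I$ and $c>0$.

Informally, $\nu$ comes near a sharp threshold much more often than it rises far above it.

**Lemma 3.** *If $\theta$ is $\xi$-sharp, then some rule for $\theta$ has mean at least $\kappa^3\xi/16$ under $D$.*

**Proof:** Draw $i$ from $p$ and $c$ uniformly from $(0,4/\kappa^2)$, and put $\theta^*=4\theta/\kappa^2$. At $x\notin\Gamma(\theta)$ we have $\nu/\theta^*\le\kappa/2$. Using $0\le z-\min(1,z)\le z^2$ for $z\ge0$, the expected value of the rule at such an $x$ is
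$$\sum_ip_iy_i\min(1,v_i/\theta^*)\ \ge\ \frac{\kappa\nu}{\theta^*}-\Big(\frac{\nu}{\theta^*}\Big)^2\ \ge\ \frac{\kappa^3\nu}{8\theta}.$$
On $\Gamma(\theta)$ it is at least $-1$. The overall mean is therefore at least $\kappa^3\sigma(\theta)/8-2D(\Gamma(\theta))\ge\kappa^3\xi/16$. □

The best rule for a given threshold can be found by trying at most $m+1$ values of $c$ for each item. It is therefore enough to produce a list that contains a sharp threshold. Below, to *guess* means to choose uniformly at random.

## 4 Finding a Sharp Threshold

We keep a distribution $\pi$ on items, and look for a set of inputs on which items of only small $\pi$-mass often exceed the threshold. If these items carry much of $p$, increasing their weight moves $\pi$ towards $p$. If not, restricting attention to those inputs makes most of $p$ irrelevant. Neither can go on for long, so a sharp threshold must appear.

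Fix an integer $h\ge1$; constants in this section may depend on $h$. Let $d=7\cdot6^h$, and let $K$ be the least integer with
$$K\ge10^5\kappa^{-5},\qquad K\ge2\ln(Nm),\qquad K\ge2d^h\ln K .$$
Put $G=(8/\kappa^2)^{1/h}$, and $M_t=K^{d^{h-t}}$ for $0\le t\le h$.

**Definition 4.** A threshold $\theta$, with $a=D(\Gamma(\theta))$, is *$t$-good* if $a\ge M_t/M_0$ and there is $U\subseteq I$ such that $p(U)\le G^{-t}$ and $D(A_j(\theta))\le a/M_t$ for all $j\notin U$.

The zero threshold is $0$-good, with $U=I$.

**Lemma 4.** *In Definition 4, $p(U)>\kappa^2/8$. In particular, no threshold is $h$-good.*

**Proof:** By Lemma 2(ii), $\kappa^2a/4\le\sum_jp_jD(A_j(\theta)\cap\Gamma(\theta))\le p(U)a+a/K$. □

### 4.1 The Procedure

Start with $\theta=0$ and run stages $t=1,\dots,h$. In stage $t$ put
$$\beta_s=M_t^{-6^s}\ \ (0\le s\le h),\qquad\beta=\beta_h,\qquad q=K\beta^{-4}.$$
Thus $\beta\le K^{-6}$ and $M_{t-1}=\beta^{-7}$.

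Given $\pi$, a *raised threshold* $\theta'$ is the maximum of $\theta$ and the values of $q$ independent items drawn from $\pi$. Let
$$r_i=\mathbb E_{\theta'}\,D(v_i\ge\theta')=\mathbb E_D\big[\mathbf 1[v_i\ge\theta]\;\pi\{i':v_{i'}\le v_i\}^q\big].$$
A *demotion* multiplies each $\pi_i$ by $1-r_i/2$ and renormalises.

Each stage begins with $\pi$ uniform and repeats the following round. The procedure stops if the stage has not ended after $K^2$ rounds.

1. Guess an integer in $[0,M_0]$ and perform that many demotions, recomputing the $r_i$ each time.
2. Draw a raised threshold $\theta'$ and add it to the output list. Write $A_i=A_i(\theta')$.
3. Guess $s\in\{0,\dots,h-1\}$ and powers of two $g\in[1/M_0,1]$ and $\psi\in[\beta^4/N,\beta]$. Call $i$ *light* if $D(A_i)\le Kg$.
4. Draw $i$ from the average of $\pi$ and the uniform distribution, and stop if $i$ is not light. Set $H=A_i$. Let $B$ denote, for the current $H$, the set of light $i'$ with $D(A_{i'}\cap H)\ge\beta_s^3g$. While $\pi(B)>\psi$, draw $i'$ from $\pi(\cdot\mid B)$ and remove $A_{i'}$ from $H$.
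5. Guess one of two actions. Either end the stage with $\theta:=\theta'|_H$, or replace $\pi$ by $(1-1/K)\pi+\pi(\cdot\mid B)/K$, stopping if $B$ is empty.

### 4.2 Analysis

Suppose that stage $t$ starts with a $(t-1)$-good threshold, with associated $a$ and $U$. Define
$$\Phi=\sum_{j\in U}\frac{p_j}{p(U)}\ln\frac1{\pi_j},\qquad\omega=\frac{\kappa^2a}{384\,q}.$$
Then $\Phi\ge0$, and initially $\Phi=\ln N$. The choice of $K$ gives
$$\kappa^3\omega\ \ge\ 256\,a\beta^5\ \ge\ 256/M_0. \tag{2}$$

**Lemma 5.** *Suppose that a round starts with $\Phi\le\ln N$. With probability at least $1/(2M_0^2)$, step 1 does not increase $\Phi$, and step 2 gives*
$$\sigma(\theta')\ge\omega/2\qquad\text{and}\qquad\pi\{i:x\in A_i\}\le\beta^4\ \text{ for all }x. \tag{3}$$

**Proof:** Suppose that $\sum_i p_ir_i<\omega$, and consider $x\in\Gamma(\theta)$. If $\pi\{i:v_i(x)>\theta(x)\}\le1/(2q)$, then $\theta'(x)=\theta(x)$ with probability at least $1/2$. By Lemma 2(ii), $x$ then contributes at least $D(x)\kappa^2/8$ to $\sum_i p_ir_i$. Such inputs therefore have total mass at most $a/2$.

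For any other $x\in\Gamma(\theta)$, the largest value among $q+1$ draws from $\pi$ exceeds $\theta(x)$ with probability at least $1/3$. By symmetry, the first draw is a largest one and exceeds $\theta(x)$ with probability at least $1/(6q)$. Hence $\sum_i\pi_ir_i\ge a/(12q)$. By Lemma 4, a demotion changes $\Phi$ by at most
$$\frac{8\omega}{\kappa^2}-\frac a{24q}=-\frac a{48q}.$$
Consequently $\sum_i p_ir_i\ge\omega$ holds for the first time after at most $48q\ln N/a\le M_0$ demotions. Step 1 guesses this number with probability at least $1/(2M_0)$.

Lemma 2(i) now gives $\mathbb E\,\sigma(\theta')\ge\omega$. Since $\sigma\le1$, the first part of (3) has probability at least $\omega/2\ge2/M_0$. The second part fails with probability at most $m(1-\beta^4)^q\le me^{-K}\le1/M_0$. □

**Lemma 6.** *Suppose that (3) holds and $\theta'$ is not $(1/M_0)$-sharp. Then there are numbers $\ell\le\ln(NM_0)$ and $\ell'\ge17\ln K$, with $\ell\le K^{1/h}\ell'$, for which the following holds. With probability at least $e^{-\ell}/(8M_0^3)$, steps 3–5 either end the stage with a $t$-good threshold, or continue it and decrease $\Phi$ by at least $\ell'/(8G)$.*

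**Proof:** Write $\Gamma=\Gamma(\theta')$. By (2) and (3), $\sigma(\theta')\ge1/M_0$, so
$$D(\Gamma)>\kappa^3\sigma(\theta')/32\ge4a\beta^5 .$$
Let $g$ be the power of two with $D(\Gamma)/2<g\le D(\Gamma)$. By Lemma 2(i), the items that are not light have $p$-mass at most $64/(\kappa^3K)\le\kappa^2/16$.

For $0\le s\le h$ define
$$E_s=\{i\text{ light}:D(A_i\cap\Gamma)\ge\beta_sg\},\qquad P_s=\pi(E_s)+\beta^4/N .$$
These sets increase with $s$. By Lemma 2(ii), $\sum_{i\text{ light}}p_iD(A_i\cap\Gamma)\ge3\kappa^2g/16$, so $E_0\ne\emptyset$. By (3), $\pi(E_s)\beta_sg\le\beta^4D(\Gamma)$, so $P_s\le3\beta^3$. Therefore
$$17\ln K\le\ln(1/P_s)\le\ln(NM_0)\le K .$$
It follows that for some $s<h$ the numbers $\ell=\ln(1/P_s)$ and $\ell'=\ln(1/P_{s+1})$ satisfy $\ell\le K^{1/h}\ell'$. Let $\psi$ be the power of two in $[\sqrt{P_{s+1}},2\sqrt{P_{s+1}})$; then $\beta^4/N\le\psi\le\beta$.

Step 3 guesses these $g,s,\psi$ with probability at least $M_0^{-3}$. Step 4 draws $i\in E_s$ with probability at least $P_s/2$. Each removal reduces $D(H)$ by at least $\beta_s^3g$, so there are at most $K\beta_s^{-3}\le\beta_s^{-4}$ removals. Each uses an item of $E_{s+1}$ with conditional probability at most $P_{s+1}/\psi\le\beta\le\beta_s^6$. With probability at least $1/2$ none does, and then
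$$a':=D(\Gamma\cap H)\ \ge\ \beta_sg-\beta_s^{-4}\beta_s^6g\ \ge\ \beta_sg/2\ \ge\ a\beta^6 .$$
Step 5 takes the action appropriate to the following two cases with probability $1/2$.

*Case 1: $p(U\cap B)\le G^{-t}/2$.* Let $U'$ consist of the members of $U$ that are in $B$ or are not light. Since $\kappa^2/16=G^{-h}/2$, we have $p(U')\le G^{-t}$. For $j\in U\setminus U'$,
$$D(A_j\cap H)<\beta_s^3g\le a'/M_t .$$
For $j\notin U$,
$$D(A_j\cap H)\le a/M_{t-1}=a\beta^7\le a'/M_t .$$
The last inequality also gives $a'/M_t\ge1/M_0$. Hence $\theta'|_H$ is $t$-good.

*Case 2: $p(U\cap B)>G^{-t}/2$.* Then $B$ carries more than a fraction $1/(2G)$ of $p(U)$. The update multiplies $\pi_j$ by at least $1/(K\psi)\ge e^{3\ell'/8}$ for $j\in B$, and by at least $1-1/K$ otherwise. So $\Phi$ decreases by at least $3\ell'/(16G)-2/K\ge\ell'/(8G)$. □

**Proposition 7.** *For fixed $h$, the procedure takes time $(NmK)^{O(1)}$ and lists thresholds of size $K^{O(1)}$. With probability at least $N^{-O(K^{2/h})}$, one of them is $(1/M_0)$-sharp, where $M_0=K^{O(1)}$.*

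**Proof:** The time and size bounds follow from the bounds on the numbers of stages, rounds, demotions and removals.

Call a stage that starts from a $(t-1)$-good threshold *successful* if it lists a $(1/M_0)$-sharp threshold or ends with a $t$-good one. A decrease as in Lemma 6 exceeds $1/G$. So there are at most $G\ln N\le K^2/2$ such decreases, and a run consisting of them is not cut off.

Put $\chi=8G(K^{1/h}+d^h)$. We claim that, from the start of any round of such a run, success has probability at least $e^{-\chi\Phi}/(NM_0^7)$. We use induction on $\lfloor G\Phi\rfloor$, conditioning on the outcome of steps 1 and 2.

If $\theta'$ is sharp, Lemma 5 suffices. Otherwise, the probabilities in Lemmas 5 and 6 have product at least $e^{-\ell}M_0^{-6}$. This is at least $1/(NM_0^7)$, which suffices if the stage ends. It is also at least
$$e^{-(K^{1/h}+d^h)\ell'}=e^{-\chi\ell'/(8G)},$$
which suffices, by induction, if $\Phi$ decreases.

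Each stage is thus successful with probability at least $N^{-\chi-1}M_0^{-7}=N^{-O(K^{2/h})}$. By Lemma 4, at most $h$ successful stages produce a sharp threshold. □

## 5 Few Relevant Features

Suppose now that the margin is on $k\ge2$ features, and let $S$ be the support of $p$. Guessing $S$ directly succeeds with probability about $N^{-k}$. We will obtain a probability of order $N^{-4}$ by keeping a set $C$ of candidates, and arranging that every unlikely guess shrinks $C$ by a comparable factor.

In this section, a *constant* is a quantity at most $(2/\gamma)^{k^{O(k)}}$. Put $R=\lceil\log_2(4k)\rceil$ and $\rho=N^{-1/(4k)}$, and redefine
$$M_1=\lceil100k^2/\kappa^4\rceil,\qquad M_t=M_{t-1}^{\,k(8R+5)}\quad(2\le t\le k).$$

**Definition 5.** A *state* is a triple $(t,\theta,C)$, where $1\le t\le k$, $\theta$ is a threshold and $C\subseteq I$. It is *good* for a non-empty $T\subseteq S\cap C$ with $|T|\le t$ if, writing $a=\max_{j\in T}D(A_j(\theta))$,
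$$a/M_t\ge1/(kM_k)\qquad\text{and}\qquad D(A_j(\theta))\le a/M_t\ \text{ for all }j\in S\setminus T .$$

Since $\nu>0$, the initial state $(k,0,I)$ is good for $S$.

In a state with $t\ge2$, put $X=M_{t-1}^k$ and $q=16X^{4R+1}$. The algorithm will guess a power of two $\hat a\in[1/(2kM_k),1]$, which is *correct* if $a/2<\hat a\le a$. Let $\zeta=\hat aX^{-(8R+4)}$. The *level* of item $i$ at a threshold $\theta'\ge\theta$ is
$$\operatorname{lev}_i(\theta')=\log_X\max\big(1,\ D(A_i(\theta'))/\zeta\big).$$
We say that $\theta'$ *splits* $T$ if two members of $T$ have levels differing by more than $1$.

**Lemma 8.** *Suppose that the state is good for $T$, that $\hat a$ is correct, and that $\theta'$ splits $T$. Then there is $T'\subset T$, all of whose levels are within $1$ of the highest level in $T$, such that $(t-1,\theta',C')$ is good for $T'$ whenever $C'\supseteq T'$.*

**Proof:** Sort $T$ by decreasing level. Some gap exceeds $1/k$; let $T'$ consist of the members above the first such gap. Their levels are within $1$ of the highest.

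Let $a'=\max_{j\in T'}D(A_j(\theta'))$, so that $a'\ge X\zeta$. Each $j\in T\setminus T'$ has $D(A_j(\theta'))\le a'X^{-1/k}=a'/M_{t-1}$. The remaining conditions follow from $\theta'\ge\theta$ and $a'/M_{t-1}\ge\zeta\ge a/M_t$. □

**Lemma 9.** *Let $B$ be a set of at least $q+2$ items, each with $D(A_i(\theta))\ge\hat a/X$. In a constant expected number of trials one can find $i\in B$ and a threshold $\theta'\ge\theta$ at which at least half of $B$ has level at most $\operatorname{lev}_i(\theta')-(4R+1)$.*

**Proof:** Draw $i$ and $q$ further items from $B$ without replacement. Let $\theta_1$ be the maximum of $\theta$ and the values of those $q$ items, and let $\theta'=\theta_1|_{A_i(\theta_1)}$. Put
$$\mu_1=D(A_i(\theta')),\qquad\mu_2=\frac1{|B|}\sum_{i'\in B\setminus\{i\}}D(A_{i'}(\theta')).$$
Let $\alpha\ge\hat a/X$ be the probability that at least one of $q+1$ random distinct items exceeds $\theta$ at an input drawn from $D$. Positive values are never tied, so symmetry gives $\mathbb E\mu_1=\alpha/(q+1)$.

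An input contributes to $\mu_2$ only if $i$ and $i'$ are the top two of $q+2$ distinct items and both exceed $\theta$. If two of $q+2$ items exceed $\theta$, then one of the first $q+1$ does. Hence $\mathbb E\mu_2\le2\alpha/((q+1)(q+2))$.

Thus $\mu_1-q\mu_2/4$ has mean at least $\hat a/(4qX)$ and is at most $1$. It is therefore at least $\hat a/(8qX)$ with probability at least $\hat a/(8qX)$. Repeat until this happens. Then $\mu_1\ge\zeta X^{4R+1}$ and $\mu_2\le4\mu_1/q$. By Markov's inequality, at least $3|B|/4-1\ge|B|/2$ items have $D(A_{i'}(\theta'))\le16\mu_1/q=\mu_1X^{-(4R+1)}$. □

### 5.1 The Procedure

While $t\ge2$ and $\rho|C|\ge q+2$, guess $\hat a$ and perform a *sweep* followed by a *move*.

A sweep starts with $Y=\{i\in C:D(A_i(\theta))\ge\hat a/X\}$ and $\mathcal T=\{\theta\}$. For the current $\mathcal T$, let $\Delta(i,i')$ be the largest difference between the levels of $i$ and $i'$ at a threshold in $\mathcal T$. This is a pseudometric. While $Y\neq\emptyset$, choose $i_0\in Y$, write $B_s=\{i\in Y:\Delta(i,i_0)\le s\}$, and do the following.

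1. If $|B_R|\le\rho|C|$, put $\theta'=\theta$ and $Z_s=B_s$ for $0\le s\le R$. Otherwise obtain $i$ and $\theta'$ by applying Lemma 9 to $B_R$, and put
$$Z_s=\{i'\in B_{R+s}:\operatorname{lev}_{i'}(\theta')\ge\operatorname{lev}_i(\theta')-s\}.$$
2. If $|Z_R|>\rho|C|$, add $\theta'$ to $\mathcal T$.
3. Otherwise choose $s<R$ with $|Z_s|/|C|\ge(|Z_{s+1}|/|C|)^2$. Record the triple $(Z_s,Z_{s+1},\theta')$ and remove $Z_s$ from $Y$.

The index in step 3 exists because the sets $Z_s$ are non-empty and nested, $\ln(|C|/|Z_s|)$ lies between $(\ln N)/(4k)$ and $\ln N$, and $2^R\ge4k$.

When step 2 adds a threshold, consider the pairs formed by a member of $Z_R$ and a member of the low half of $B_R$ given by Lemma 9. Their distance was at most $3R$ and becomes at least $3R+1$. There are at least $\rho^2|C|^2/2$ such ordered pairs, and distances never decrease. So the sweep ends after polynomially many iterations, with $|\mathcal T|\le3/\rho^2$.

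The algorithm then guesses one of three moves.

- (a) Guess $\theta'\in\mathcal T$ and pass to $(t-1,\theta',C)$.
- (b) Select a recorded triple with probability $|Z_s|/|C|$ and pass to $(t,\theta,Z_{s+1})$.
- (c) Select a triple in the same way and pass to $(t-1,\theta',Z_{s+1})$.

The recorded sets $Z_s$ are disjoint, so these probabilities sum to at most $1$. The algorithm stops if no triple is selected.

When $t=1$ or $\rho|C|<q+2$, guess $t$ members of $C$ with replacement, and call the resulting set $T^*$. Output the threshold $\theta^*$ that equals $\max_{j\in T^*}v_j$ on $\bigcup_{j\in T^*}A_j(\theta)$, and $\infty$ elsewhere.

### 5.2 Analysis

**Proposition 10.** *There is $Q=(2/\gamma)^{k^{O(k)}}$ such that the procedure takes expected time $Q\,(Nm)^{O(1)}$, with an absolute exponent, and any output has size at most $Q$. With probability at least $1/(QN^4)$ it outputs a $(1/Q)$-sharp threshold.*

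**Proof:** There are fewer than $k$ moves of type (a). There are at most $4k$ others, since each shrinks $C$ by a factor $\rho$. The time and size bounds follow.

Suppose that the state is good for $T$ and that $\hat a$ is correct. We show that, whatever happens in the sweep, some move leads to a good state. If a member of the final $\mathcal T$ splits $T$, then Lemma 8 supplies a move of type (a).

Otherwise $T$ has $\Delta$-diameter at most $1$ throughout the sweep. Also $T\subseteq Y$ initially, because $\theta$ does not split $T$. Consider the first recorded triple whose set $Z_s$ meets $T$; at that time $T\subseteq Y$ still holds. If $Z_s=B_s$ came from the first alternative of step 1, then $T\subseteq Z_{s+1}$ and move (b) is good.

In the second alternative, $T\subseteq B_{R+s+1}$. If $\theta'$ does not split $T$, then again $T\subseteq Z_{s+1}$ and move (b) is good. If it does, then the set $T'$ of Lemma 8 lies in $Z_{s+1}$, because the highest level in $T$ is at least $\operatorname{lev}_i(\theta')-s$. So move (c) is good.

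The probabilities of selecting the right triples are at least $(|Z_{s+1}|/|C|)^2$, and along any run their product telescopes to at least $N^{-2}$. The choices from $\mathcal T$ contribute at least $(\rho^2/3)^k=3^{-k}N^{-1/2}$. The guesses of $\hat a$ and of the type of move lose a constant factor. Finally, $T^*=T$ with probability at least $|C|^{-t}$, and $|C|^t$ is at most a constant times $N$. The total is at least $N^{-4}$ divided by a constant.

Suppose then that the last state is good for $T^*$. The set on which $\theta^*$ is finite has mass at least $a$, and on it $\nu\ge\kappa\theta^*/(3\sqrt k)$, by Lemma 1. So $\sigma(\theta^*)\ge\kappa a/(3\sqrt k)$. At any $x\in\Gamma(\theta^*)$ we have $\nu>\theta^*>\theta$, so some member of $S\setminus T^*$ exceeds $\theta$. Hence
$$D(\Gamma(\theta^*))\le ka/M_1\le\kappa^3\sigma(\theta^*)/32 .$$
Since $a\ge1/(kM_k)$, the threshold is sharp as claimed. □

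## 6 Computation of the Preference Relation

We use the following form of the Vapnik–Chervonenkis bound [Blumer et al., 1989, Appendix A3]. Suppose that a well-behaved class of sets cuts at most $\Pi$ subsets from any $2m$ points. Then the probability that some member with probability above $\varepsilon$ contains at most $\varepsilon m/2$ of $m$ independent draws is at most $8\Pi e^{-\varepsilon m/16}$. The class used below is a finite union of semialgebraic families, and so is well-behaved.

**Lemma 11.** *Suppose that, for every $D$, a procedure working on the normal form lists thresholds of size at most $Q$, one of which is $\xi$-sharp with probability at least $P$. Put $\varepsilon_0=\kappa^3\xi/16$ and $T=\lceil4\varepsilon_0^{-2}\ln(2/\varepsilon)\rceil$. There is an absolute constant $c_0$ such that, if*
$$m\ge c_0\,\varepsilon^{-1}TQ\log(nm),$$
*then an invariant learner succeeds using $O(T\log(2T)/P)$ calls to the procedure, and polynomial additional work for each listed threshold.*

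**Proof:** We choose rules $F_1,\dots,F_T$ in turn. To choose $F_l$, let $D$ be proportional to the weights $\prod_{l'<l}(1-\varepsilon_0F_{l'}(x)/2)$. Call the procedure $\lceil\ln(100T)/P\rceil$ times and take the best rule for any listed threshold, or the zero function if there is none. By Lemma 3, with probability at least $0.99$ every chosen rule has mean at least $\varepsilon_0$.

Let $F=\sum_lF_l$. The final total weight is at most $me^{-T\varepsilon_0^2/2}$. Since $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$, an input with $F(x)\le0$ has final weight at least $e^{-T\varepsilon_0^2/4}$. There are therefore at most $\varepsilon m/2$ such inputs.

We extend $F$ to $\mathbb R^n$ using the feature multipliers of the normal form. Each comparison takes the form $|z(f)|>c\,|z(f')|$ with $c\ge0$. If $f$ and $f'$ lie in the same component of the graph of Section 3.1, the ratio of their multipliers is uniquely determined, and it compensates for any change of units. If they lie in different components, set $c=0$. This changes nothing on the sample, where the two features are never both non-zero. The resulting $F$ is odd, and the learner is invariant.

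The function $F$ involves at most $T(Q+1)$ comparisons. There are $n^{O(TQ)}$ choices of formulas, signs and features. As its constant varies, a comparison behaves in at most $2m+1$ ways on $2m$ points. Thus the possible sets $\{z:F(z)\le0\}$ have $\Pi\le(nm)^{O(TQ)}$, and the bound above completes the proof. □

**Theorem 12.** *Fix $\delta>0$, and let $L=\gamma^{-1}\log_2(nb/\varepsilon)$. There is an invariant learner that succeeds for every distribution on a set with joint margin $\gamma$ and range $b$, using $L^{O(1)}/\varepsilon$ inputs and time $(nb)^{O(L^\delta)}\varepsilon^{-O(1)}$. The implied constants depend only on $\delta$.*

**Proof:** Apply Proposition 7 with $h=\lceil24/\delta\rceil$. Both $Q$ and $1/\xi$ are $K^{O(1)}$, where $K=O(\gamma^{-5}\log(Nm))$. The condition of Lemma 11 therefore holds for some $m=L^{O(1)}/\varepsilon$, and then $K=O(L^6)$. Since $N\le(nb)^{O(1)}L$, we have $1/P\le N^{O(L^{\delta/2})}\le(nb)^{O(L^\delta)}$. All other factors in the running time are polynomial in $N$, $m$ and $K$. □

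**Theorem 13.** *There is an absolute constant $c$ for which the following holds. For all $k\ge2$ and $\gamma$, there is $Q'=(2/\gamma)^{k^{O(k)}}$ such that an invariant learner succeeds for every distribution on a set with range $b$ and joint margin $\gamma$ on $k$ features. It uses at most $Q'\varepsilon^{-2}\log n$ inputs and expected time at most $Q'(nb/\varepsilon)^c$.*

**Proof:** Apply Lemma 11 to Proposition 10. Here $Q$ and $\xi$ do not depend on $n$, $b$ or $m$, so $m=O(\varepsilon^{-1}TQ\log(nTQ/\varepsilon))$ suffices. This is within the stated bound. The time bound follows from $1/P=QN^4$ and $N=O(n^3b\log(2/\gamma))$. □

## 7 Summary and Discussion

We have shown that a learner can be invariant to the scaling of both inputs and features, compare every pair, and still benefit from the best margin that any scaling offers. For independent, consistent inputs, the number required is polynomial in $\gamma^{-1}\log(nb)$, and the exponent of the running time can be any fixed positive power of that quantity. With a bounded number of relevant features, the optimal logarithmic dependence on $n$ is achieved in polynomial time of fixed degree.

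These results concern what is possible in principle. The degree of the polynomial in Theorem 12 is $2^{O(1/\delta^2)}$, and the constant in Theorem 13 is doubly exponential in $k\log k$. The learners return neither a scaling nor a utility function, and we have not treated inconsistent inputs.

It would be interesting to know (i) whether Theorem 13 holds for fixed $\gamma$ without any bound on the number of relevant features, and (ii) whether the learnt relation can be made transitive. We have also not obtained polynomial time together with a number of inputs polynomial in $L$. By the calculation in Example 1, that would settle the problem of Blum [1990] for decision lists.

## References

[Blum, 1990] A. Blum. Learning Boolean functions in an infinite attribute space. In *Proc. STOC*, 1990.

[Blumer et al., 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

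[Clarkson and Shor, 1989] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[Do and Kalousis, 2013] H. Do and A. Kalousis. Convex formulations of radius-margin based support vector machines. In *Proc. ICML*, 2013.

[Freund and Schapire, 1997] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[Indyk and Motwani, 1998] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *Proc. STOC*, 1998.

[Joachims, 2002] T. Joachims. Optimizing search engines using clickthrough data. In *Proc. KDD*, pages 133–142, 2002.

[Kempka et al., 2019] M. Kempka, W. Kotłowski, and M. K. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. arXiv:1902.07528, 2019.

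[Klivans and Servedio, 2006] A. R. Klivans and R. A. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602, 2006.

[Kohli and Jedidi, 2007] R. Kohli and K. Jedidi. Representation and inference of lexicographic preference models and their variants. *Marketing Science*, 26(3):380–399, 2007.

[Kotłowski, 2017] W. Kotłowski. Scale-invariant unconstrained online learning. arXiv:1708.07042, 2017.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[Montazery and Wilson, 2017] M. Montazery and N. Wilson. Dominance and optimisation based on scale-invariant maximum margin preference learning. In *Proc. IJCAI*, pages 1209–1215, 2017.

[Montazery and Wilson, 2021] M. Montazery and N. Wilson. Scaling-invariant maximum margin preference learning. *International Journal of Approximate Reasoning*, 128:69–101, 2021.

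[Pisier, 1981] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

[Ross et al., 2013] S. Ross, P. Mineiro, and J. Langford. Normalized online learning. In *Proc. UAI*, 2013.

[Servedio et al., 2012] R. A. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *Proc. COLT*, 2012.

[Seymour, 1995] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2):281–288, 1995.

[Wilson and Montazery, 2016] N. Wilson and M. Montazery. Preference inference through rescaling preference learning. In *Proc. IJCAI*, pages 2203–2209, 2016.
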